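# A Simple Proof of the Generalization Error Bound for Semi-supervised Regression with Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Yang, Lin, Jin and Han (2012) showed that least squares on the top eigenfunctions of an empirical integral operator attains, up to a constant, the best regression error in a ball of the kernel space. We give a short, self-contained proof of their theorem. The key idea is to analyze the regression under the empirical distribution of all the examples, and to return to the true distribution only in the last step. Empirical and true eigenfunctions are never compared, and a single elementary inequality supplies every probability estimate. As a by-product, the theorem holds without an eigengap and with fewer unlabeled examples.

## 1. Introduction

A natural way to use unlabeled data in regression is to compute the top $s$ eigenfunctions of a kernel integral operator from all the examples, and then fit the labeled examples within their span. Ji et al. (2012) proved that this method has error $O(\varepsilon^2)$, where $\varepsilon^2$ is the best error in a ball of the kernel space. Their Theorem 1 assumes that the marginal distribution is known. Their main result, Theorem 2, uses finitely many unlabeled examples.

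The original analysis consists of four lemmas and two propositions. It bounds an approximation error and an estimation error for Theorem 1, and bounds both again for Theorem 2. The second pass attaches the true coefficients of the target to the empirical eigenfunctions. It therefore needs the two systems of eigenfunctions to be close, which brings in an eigengap. (Four of the six proofs are deferred to a supplement that we have not seen, so this description follows the main text.) We know of no other proof of Theorem 2. Recent extensions to noisy covariates (Kim & Kim, 2026) and metric-valued responses (Seo et al., 2026) also assume an eigengap and use eigenspace perturbation theory.

In this work, we prove both theorems from one regression lemma. Once the examples are fixed, the empirical eigenfunctions are the *exact* eigenfunctions for the empirical distribution, so the lemma behind Theorem 1 applies to them directly. To finish, it is enough that the empirical operator be within half of the $s$-th eigenvalue of the true one. The assumed eigenvalue decay then makes this error at most $\varepsilon^2/(sR^2)$, where $R$ is the radius of the ball, and this pays for every remaining term. We use no eigenspace perturbation and no matrix Chernoff bound. The only facts quoted without proof are textbook properties of kernels and compact operators.

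The individual tools are known. Controlling least squares through its Gram matrix is standard (Cohen et al., 2013), and Ji et al. do the same. The closest precedent for our last step is Hucker & Wahl (2022, Section 4.3), who avoid eigengaps by projecting on the empirical eigenspace and changing norms. Their setting is fully labeled, well specified and sub-Gaussian. Seo et al. (2026) condition on the pooled examples and treat the labeled ones as a sample without replacement, as we do. Our concentration inequality is a form of Bernstein's inequality in Hilbert space (Pinelis, 1994), combined with the comparison of Hoeffding (1963, Theorem 4). Its use for integral operators follows Smale & Zhou (2009) and Rosasco et al. (2010). Our contribution is the short route from these tools to the theorem.

Section 2 recalls the algorithm, Section 3 states the bounds, Section 4 proves them, and Section 5 concludes.

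## 2. Setting and Algorithm

Let $\kappa$ be a Mercer kernel on $\mathcal X\subset\mathbb R^d$ with $\kappa(\mathbf x,\mathbf x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $\kappa_{\mathbf x}=\kappa(\mathbf x,\cdot)$. The examples $\mathcal D=(\mathbf x_1,\dots,\mathbf x_N)$ are drawn independently from a distribution $P$. A uniformly random set of $n$ of them receives labels $y_i=f(\mathbf x_i)$.

We write $P_N$ for the empirical distribution of $\mathcal D$, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\|u\|_n^2$ for the average of $u^2$ over the labeled examples. Let $g$ minimize $\|f-u\|_P$ subject to $\|u\|_{\mathcal H}\le R$, and put $\varepsilon=\|f-g\|_P$. The basic assumption, with its constant made explicit, is the following.

- **A0** *Small approximation error.* We have $0<\varepsilon\le R$ and $\sup_{\mathbf x}(f(\mathbf x)-g(\mathbf x))^2\le c_0\,n\varepsilon^2/\ln N$.

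The true and empirical integral operators on $\mathcal H$ are

$$L=\mathrm E_P[\kappa_{\mathbf x}\otimes\kappa_{\mathbf x}],\qquad \widehat L_N=\frac1N\sum_{i=1}^N\kappa_{\mathbf x_i}\otimes\kappa_{\mathbf x_i},$$

where $(\kappa_{\mathbf x}\otimes\kappa_{\mathbf x})u=u(\mathbf x)\kappa_{\mathbf x}$. Both are positive with trace at most $1$, and for $u\in\mathcal H$,

$$\langle u,Lu\rangle_{\mathcal H}=\|u\|_P^2,\qquad \langle u,\widehat L_Nu\rangle_{\mathcal H}=\|u\|_{P_N}^2. \tag{1}$$

Their eigenpairs, in decreasing order of eigenvalue, are $(\lambda_j,\phi_j)$ and $(\widehat\lambda_j,\widehat\phi_j)$. As in Ji et al., the $\phi_j$ are orthonormal in $L^2(P)$ and the $\widehat\phi_j$ are orthonormal in $\mathcal H$. Ties are broken without regard to which examples are labeled.

**Algorithm 1** (Ji et al., 2012)

1. Compute $\widehat\phi_1,\dots,\widehat\phi_s$ from $\mathcal D$.
2. Output a minimizer $\widehat g$ of $\|f-u\|_n$ over $u\in\operatorname{span}(\widehat\phi_1,\dots,\widehat\phi_s)$.

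## 3. Generalization Error Bounds

Fix $a>0$, $p>2$ and $N\ge3$. Ji et al. use $s_0=(aR/\varepsilon)^{2/(p-1)}$ eigenfunctions, treating this number as a positive integer. We allow any $s_0\ge1$ and set

$$s=\lceil s_0\rceil,\qquad \ell=1+\ln(2N^3),\qquad K=\max(1,36c_0).$$

Note that $\ell\le6\ln N$.

### 3.1. Generalization error for infinitely many unlabeled examples

Here the algorithm uses $\phi_1,\dots,\phi_s$, the labeled examples are independent draws from $P$, and $N$ only sets the confidence level. The assumptions are those of Ji et al.

- **A1** *Eigenvalue decay.* $\lambda_j\le a^2j^{-p}$ for all $j$.
- **A2** *Bounded eigenfunctions.* $|\phi_j(\mathbf x)|\le C$ for all $j$ and $\mathbf x$.
- **A3** *Enough labels.* $n\ge64C^2\ln^2(2N^3)\,s_0^2$.

**Theorem 1.** *Under **A0**–**A3**, with probability at least $1-2N^{-3}$,*

$$\mathrm E_{\mathbf x}[(\widehat g(\mathbf x)-f(\mathbf x))^2]\le36K\varepsilon^2.$$

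### 3.2. Generalization error for finitely many unlabeled examples

We again keep the original assumptions, including the *true* eigenvalue in **B2**.

- **B1** *Eigenvalue decay.* $\widehat\lambda_j\le a^2j^{-p}$ for all $j$.
- **B2** *Bounded eigenfunctions.* $|\widehat\phi_j(\mathbf x)|\le\widehat C\sqrt{\lambda_j}$ for all $\mathbf x$ and all $j$ with $\widehat\lambda_j>0$.
- **B3** *Enough labels.* $n\ge64\widehat C^2\ln^2(2N^3)\,s_0^2$.

**Theorem 2.** *Assume **A0**, **B1**–**B3** and*

$$N\lambda_s^2\ge48\,\ell. \tag{2}$$

*Then, with probability at least $1-2N^{-3}$,*

$$\mathrm E_{\mathbf x}[(\widehat g(\mathbf x)-f(\mathbf x))^2]\le81K\varepsilon^2.$$

**Remark 1** Assumptions **B1** and **B2** concern the random sample, and we do not need them to hold almost surely. We prove that, with probability at least $1-2N^{-3}$, either one of them fails or the bound holds.

**Remark 2** Theorem 2 contains the original theorem. The latter gives error $O(\varepsilon^2)$ with probability $1-4N^{-3}$ when

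$$N\ge144\ln^2N\cdot\max\left(\frac{R^2}{r_s^2\varepsilon^2},\ \frac{R^4a^2}{\varepsilon^4}\right),\qquad r_s=\lambda_s-\lambda_{s+1}.$$

Since $r_s\le\lambda_s$ and $\varepsilon\le R$, the first term alone gives $N\lambda_s^2\ge144\ln^2N$. As $\lambda_s\le1$, this forces $N\ge144$, so $144\ln^2N\ge288\ln N\ge48\ell$. Thus (2) holds. Unlike the original condition, (2) allows $r_s=0$.

## 4. Analysis

Put $\delta=e^{1-\ell}=1/(2N^3)$. The choice of $s$ gives

$$\sum_{j>s}a^2j^{-p}\le a^2s^{1-p}\le\frac{\varepsilon^2}{R^2}. \tag{3}$$

We have $s\le2s_0$, and $\ln^2(2N^3)\ge3\ell$ for $N\ge3$. Hence **A3**, or **B3** with $C=\widehat C$, gives

$$n\ge48\,\ell\,C^2s^2. \tag{4}$$

Throughout, $\mu$ is either $P$, or $P_N$ for a fixed $\mathcal D$. A *sample from $\mu$* means independent draws in the first case, and examples chosen uniformly without replacement from $\mathcal D$ in the second. The following proposition, proved in Section 4.3, is our only probabilistic tool.

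**Proposition 1.** *Let $\xi$ map $\mathcal X$ into a separable Hilbert space. Suppose that $\|\xi\|\le Bt$ holds $\mu$-a.e. and that $\mathrm E_\mu\|\xi\|^2\le Bt^2$, where $B,t>0$. Then, with probability at least $1-\delta$, the average of $\xi$ over a sample from $\mu$ of size $m\ge6B\ell$ is within distance $t$ of $\mathrm E_\mu\xi$.*

For a real function $r$, taking $\xi=r^2$ and $B=n/(6\ell)$ yields a special case:

$$\|r\|_\mu^2\le t\ \text{ and }\ r^2\le\frac{nt}{6\ell}\ \ \mu\text{-a.e.}\quad\Longrightarrow\quad\Pr\big(\|r\|_n^2\le2t\big)\ge1-\delta. \tag{5}$$

In both theorems the labeled examples are, unconditionally, independent draws from $P$. By **A0** and $\ell\le6\ln N$, we may apply (5) with $\mu=P$, $r=f-g$ and $t=K\varepsilon^2$. So, with probability at least $1-\delta$,

$$\|f-g\|_n^2\le2K\varepsilon^2. \tag{6}$$

### 4.1. Analysis for infinitely many unlabeled examples

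We state the regression lemma for both choices of $\mu$. If $\mu=P$, let $(\nu_j,\psi_j)=(\lambda_j,\phi_j)$. If $\mu=P_N$, assume $\widehat\lambda_s>0$ and let $(\nu_j,\psi_j)=(\widehat\lambda_j,\widehat\phi_j/\widehat\lambda_j^{1/2})$ for the indices with $\widehat\lambda_j>0$. In either case the $\psi_j$ are orthonormal in $L^2(\mu)$, and $\widehat g$ is the least squares fit in $V=\operatorname{span}(\psi_1,\dots,\psi_s)$.

**Lemma 1.** *Suppose that (4) holds, that $\nu_j\le a^2j^{-p}$ for all $j$, and that $\mu$-a.e.*

$$\sum_{j\le s}\psi_j^2\le2C^2s,\qquad\sum_{j>s}\nu_j\psi_j^2\le\frac{3C^2\varepsilon^2}{R^2}. \tag{7}$$

*If the labeled examples are a sample from $\mu$, then with probability at least $1-2\delta$,*

$$\|\widehat g-g\|_\mu\le\sqrt2\,\|f-g\|_n+3\varepsilon.$$

**Proof of Theorem 1** Take $\mu=P$. Condition (7) follows from **A1**, **A2** and (3). By Lemma 1 and (6), $\|\widehat g-g\|_P\le5\sqrt K\varepsilon$ with probability at least $1-3\delta$. Adding $\|g-f\|_P=\varepsilon$ and squaring gives the bound. □

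**Proof of Lemma 1** Let $\alpha_j=\langle g,\sqrt{\nu_j}\psi_j\rangle_{\mathcal H}$. The nonzero functions $\sqrt{\nu_j}\psi_j$ are orthonormal in $\mathcal H$, so $\sum_j\alpha_j^2\le R^2$. By (1), the part of $g$ orthogonal to all of them vanishes $\mu$-a.e. Hence $g=\sum_j\alpha_j\sqrt{\nu_j}\psi_j$ holds $\mu$-a.e. Let $h\in V$ be the sum of the first $s$ terms.

First we bound the remainder. By (3),

$$\|g-h\|_\mu^2=\sum_{j>s}\nu_j\alpha_j^2\le\varepsilon^2.$$

By Cauchy–Schwarz, (7) and (4), we also have $(g-h)^2\le3C^2\varepsilon^2\le n\varepsilon^2/(6\ell)$ $\mu$-a.e. So (5) gives $\|g-h\|_n\le\sqrt2\,\varepsilon$ with probability at least $1-\delta$.

Next we compare the two norms on $V$. Let $\mathbf z=(\psi_1,\dots,\psi_s)^\top$ and $\xi=\mathbf z\mathbf z^\top$, with the Frobenius norm. Then

$$\mathrm E_\mu\xi=I,\qquad\|\xi\|=\|\mathbf z\|^2\le2C^2s,\qquad\mathrm E_\mu\|\xi\|^2\le2C^2s\,\mathrm E_\mu\|\mathbf z\|^2=2C^2s^2.$$

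By (4), Proposition 1 applies with $t=1/2$ and $B=8C^2s^2$. With probability at least $1-\delta$, the labeled average of $\mathbf z\mathbf z^\top$ is within $1/2$ of $I$, and then $\|u\|_\mu\le\sqrt2\|u\|_n$ for all $u\in V$.

Finally, $\widehat g-h$ is the orthogonal projection of $f-h$ onto $V$ with respect to $\|\cdot\|_n$. When both events occur,

$$\|\widehat g-h\|_\mu\le\sqrt2\,\|\widehat g-h\|_n\le\sqrt2\,\|f-h\|_n\le\sqrt2\,\|f-g\|_n+2\varepsilon.$$

Adding $\|h-g\|_\mu\le\varepsilon$ completes the proof. □

### 4.2. Analysis for finitely many unlabeled examples

We now apply Lemma 1 with $\mu=P_N$. Define

$$\Delta=\max\big(\|\widehat L_N-L\|_{HS},\ |\operatorname{tr}\widehat L_N-\operatorname{tr}L|\big),$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The next lemma is deterministic. It checks (7) and carries the result back to $P$.

**Lemma 2.** *Suppose that **B1** and **B2** hold, $\lambda_s>0$, and $\Delta\le\lambda_s/2$. Then $\widehat\lambda_s>0$, condition (7) holds for $\mu=P_N$ with $C=\widehat C$, and*

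$$\|\widehat g-g\|_P^2\le2\|\widehat g-g\|_{P_N}^2+\varepsilon^2. \tag{8}$$

**Proof of Theorem 2** The pair $\xi(\mathbf x)=(\kappa_{\mathbf x}\otimes\kappa_{\mathbf x},\,\kappa(\mathbf x,\mathbf x))$ has squared norm at most $2$ in the direct sum of the Hilbert–Schmidt operators and $\mathbb R$. Its mean is $(L,\operatorname{tr}L)$, and its average over $\mathcal D$ is $(\widehat L_N,\operatorname{tr}\widehat L_N)$. By (2), Proposition 1 applies with $t=\lambda_s/2$ and $B=8/\lambda_s^2$. Thus $\Delta\le\lambda_s/2$ with probability at least $1-\delta$.

Condition on any such $\mathcal D$ that satisfies **B1** and **B2**. The eigenfunctions are now fixed, and the labeled examples are a sample from $P_N$. By Lemma 2 we may apply Lemma 1, whose conclusion fails with conditional probability at most $2\delta$.

Averaging over $\mathcal D$ and also excluding the failure of (6), we discard total probability at most $4\delta=2N^{-3}$. On what remains, $\|\widehat g-g\|_{P_N}\le5\sqrt K\varepsilon$, and (8) gives

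$$\|\widehat g-f\|_P\le\sqrt{50K+1}\,\varepsilon+\varepsilon\le9\sqrt K\varepsilon.\qquad\square$$

**Proof of Lemma 2** The min–max formula for eigenvalues gives $|\widehat\lambda_j-\lambda_j|\le\Delta$ for every $j$. Hence $\widehat\lambda_j\ge\lambda_j/2>0$ for $j\le s$. Together with **B1** and (3), this gives the key inequality

$$\Delta\le\widehat\lambda_s\le\frac{\varepsilon^2}{sR^2}. \tag{9}$$

For $j\le s$, **B2** yields $\psi_j^2\le\widehat C^2\lambda_j/\widehat\lambda_j\le2\widehat C^2$, which proves the first half of (7). For the second half, **B2** yields $\sum_{j>s}\nu_j\psi_j^2\le\widehat C^2\sum_{j>s}\lambda_j$. By (3) and (9),

$$\sum_{j>s}\lambda_j=\operatorname{tr}L-\sum_{j\le s}\lambda_j\le\sum_{j>s}\widehat\lambda_j+(s+1)\Delta\le\frac{3\varepsilon^2}{R^2}.$$

To prove (8), let $v=\widehat g-g$ and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $V$. By (1), $\widehat\lambda_s\|\Pi v\|_{\mathcal H}^2\le\|v\|_{P_N}^2$. Since $\widehat g\in V$, we also have $\|v-\Pi v\|_{\mathcal H}=\|g-\Pi g\|_{\mathcal H}\le R$. Using (1) and then (9),

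$$\|v\|_P^2\le\|v\|_{P_N}^2+\Delta\|v\|_{\mathcal H}^2\le\Big(1+\frac{\Delta}{\widehat\lambda_s}\Big)\|v\|_{P_N}^2+\Delta R^2\le2\|v\|_{P_N}^2+\varepsilon^2.\qquad\square$$

### 4.3. Proof of Proposition 1

Put $w=(\xi-\mathrm E_\mu\xi)/(3Bt)$, so that $\mathrm E_\mu w=0$, $\|w\|\le1$ and $\mathrm E_\mu\|w\|^2\le1/(9B)$. Let $W$ be the sum of $w$ over the sample. The function $\rho(v)=\sqrt{1+\|v\|^2}$ is convex, $1$-Lipschitz and at least $\|v\|$. It suffices to show that

$$\mathrm E\,e^{\rho(W)}\le e^{1+m/(6B)}, \tag{10}$$

because Markov's inequality then gives $\Pr\big(\|W\|>m/(3B)\big)\le e^{1-m/(6B)}\le\delta$.

*Independent draws.* Fix $v$ and let $D=\rho(v+w)-\rho(v)$. Then $|D|\le\|w\|\le1$. Concavity of the square root and $\rho\ge1$ give $D\le\langle v,w\rangle/\rho(v)+\|w\|^2/2$. Therefore

$$\mathrm E_\mu e^D\le\mathrm E_\mu[1+D+D^2]\le1+\tfrac32\,\mathrm E_\mu\|w\|^2\le e^{1/(6B)}.$$

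Starting from $\rho(0)=1$ and adding one draw at a time proves (10) for independent draws from $\mu$.

*Draws without replacement.* We use a coupling form of Hoeffding's comparison; see Luh & Pippenger (2011) and Ben-Hamou et al. (2016) for arguments of this kind. Draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,N\}$. Then choose $S$ uniformly among the sets of $m$ indices that contain all of them. The joint law is invariant under permutations of $\{1,\dots,N\}$. So $S$ is a uniform set of size $m$, and given $S$, each $J_i$ is uniform on $S$. Consequently,

$$W=\sum_{j\in S}w(\mathbf x_j)=\mathrm E\Big[\sum_{i=1}^mw(\mathbf x_{J_i})\ \Big|\ S\Big].$$

Jensen's inequality for the convex function $e^\rho$ reduces (10) to the independent case. □

## 5. Conclusions

Both error bounds of Ji et al. (2012) follow from one regression lemma, applied once to the true distribution and once to the empirical one. The second application needs only the eigenvalue comparison (9), so the eigengap disappears from the proof and from the statement. We have not optimized the constants or the number of labels. Cohen et al. (2013) obtain stability of least squares with a sample size nearly linear in the dimension, and it would be interesting to reach that regime here by an equally elementary argument.
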